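# Telescoping the Cost: A Short Proof of the Approximation Theorem for Mean Field Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative optimal stopping, $N$ interacting agents choose when to stop so as to minimize their average cost. Magnino, Zhu and Laurière proved that, in discrete time and finite space, an optimal Lipschitz policy for the mean-field problem is optimal for $N$ agents up to $\mathcal O(1/\sqrt N)$. We prove this theorem with one telescoping sum and one variance computation. The proof needs no convergence of empirical measures, no $N$-agent value function and no recursive error estimate. The hypotheses are unchanged, and the explicit constant is never larger than the original one. The same sum also compares the mean-field policy with all stopping strategies of a central planner.

## 1. Introduction

Optimal stopping models decisions that cannot be undone, such as exercising an option or ending a search. In multi-agent optimal stopping (MAOS), many agents face such a decision, and each is affected by the distribution of the others. The number of configurations is exponential in the number of agents. One therefore passes to mean-field optimal stopping (MFOS), a deterministic control problem for the population distribution.

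Magnino et al. (2025, Theorems 3.2 and A.3) justified this replacement with an error of order $N^{-1/2}$. Most of their proof is an induction showing that the empirical distribution follows the mean-field trajectory. **The theorem concerns only costs, and the costs can be compared without comparing trajectories.** We evaluate the mean-field cost-to-go along the $N$-agent system. The difference of the two costs then becomes an exact sum of $T+1$ terms, each involving a single round of independent sampling.

> **Contributions.**
>
> *A shorter proof:* we prove the approximation theorem, including its explicit bound, with no auxiliary lemma (Theorem 3.2). The whole argument is Appendix A.2.
>
> *A wider comparison:* the same sum covers arbitrary competing strategies and discontinuous optimal feedbacks (Theorem 4.1).

**Related works.** Finite-population limits of stopping problems in continuous time are studied by Talbi et al. (2024) and Cardaliaguet et al. (2026). In discrete-time mean-field control, the rate $N^{-1/2}$ appears in Gast and Gaujal (2009) and Gu et al. (2021). Two methods of proof are common. The *forward* method of Mondal et al. (2022) and Magnino et al. (2025) bounds the distance between trajectories recursively and then transfers the bound to costs. The *backward* method of Gast and Gaujal (2009), Motte and Pham (2023) and Laurière and Talbi (2026) compares the Bellman equations of the finite and limiting problems. The last two papers allow much more general models than ours.

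The telescoping device is classical. It is the performance difference identity of Kakade and Langford (2002), used to change the dynamics instead of the policy. It is also the analogue for costs of the decomposition of a particle error into local sampling errors (Del Moral, 2004; see also Vuckovic, 2026). The closest uses in control that we know are Gast et al. (2022), for the linear programming value of weakly coupled decision processes, and Germain et al. (2022), for smooth value functions in continuous time. Our contribution is to show that this identity, applied to the cost of a fixed policy, replaces the key lemma of the MFOS proof.

## 2. Model

We use the model of Magnino et al. (2025). Fix a finite set $\mathcal X$ and a horizon $T\ge1$. The extended state space is $\mathcal S=\mathcal X\times\{0,1\}$, where the label $1$ marks an agent that is *alive*, that is, has not yet stopped. We write $\mathcal P(\mathcal S)$ for the distributions on $\mathcal S$ and $\nu_X$ for the first marginal of $\nu$. The total variation norm is $\|v\|=\frac12\sum_y|v(y)|$, and $|v|_2$ is the Euclidean norm. The set $\mathcal H=[0,1]^{\mathcal X}$ of stopping probabilities carries any fixed norm, also written $\|\cdot\|$.

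### 2.1 Finite-agent model

Agent $i$ has state $Y_n^i=(X_n^i,A_n^i)$, with $X_0^i\sim\mu_0$ and $A_0^i=1$. Let $\nu_n^N=\frac1N\sum_i\delta_{Y_n^i}$. The decision $\alpha_n^i\in\{0,1\}$ equals $1$ for "stop", and

$$
Y_{n+1}^i=\begin{cases}\big(F(n,X_n^i,\nu_n^N,\epsilon_{n+1}^i),\,1\big)&\text{if }A_n^i=1\text{ and }\alpha_n^i=0,\\ (X_n^i,0)&\text{otherwise.}\end{cases}
$$

This includes the case where $F$ depends only on the first marginal of $\nu_n^N$. The social cost is

$$
J^N(\boldsymbol\alpha)=\mathbb E\Big[\sum_{n=0}^T\frac1N\sum_{i=1}^N\Phi\big(X_n^i,(\nu_n^N)_X\big)\,A_n^i\alpha_n^i\Big].
$$

A *policy* $p$ is a sequence of maps $p_n:\mathcal P(\mathcal S)\to\mathcal H$ with $p_T\equiv\mathbf 1$. When all agents use $p$, their decisions are $\alpha_n^i=\mathbf 1\{\zeta_n^i\le p_n(\nu_n^N)(X_n^i)\}$, with $\zeta_n^i$ uniform on $[0,1]$, and we write $J^N(p)$ for the cost. The variables $X_0^i,\epsilon_n^i,\zeta_n^i$ are mutually independent, and the law of $\epsilon_n^i$ does not depend on $i$.

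### 2.2 Mean-field model

Let $q_n^\nu(x,z)=\mathbb P(F(n,x,\nu,\epsilon_{n+1}^1)=z)$. For $\nu\in\mathcal P(\mathcal S)$ and $h\in\mathcal H$, the one-step dynamics and cost are

$$
\begin{aligned}
\bar F_n(\nu,h)(z,0)&=\nu(z,0)+\nu(z,1)h(z),\\
\bar F_n(\nu,h)(z,1)&=\sum_x\nu(x,1)(1-h(x))\,q_n^\nu(x,z),\\
\Psi(\nu,h)&=\sum_x\nu(x,1)h(x)\,\Phi(x,\nu_X).
\end{aligned}\tag{1}
$$

Starting from $\nu_0^p=\nu_0:=\mu_0\otimes\delta_1$, a policy has trajectory and cost

$$
\nu_{n+1}^p=\bar F_n\big(\nu_n^p,p_n(\nu_n^p)\big),\qquad J(p)=\sum_{n=0}^T\Psi\big(\nu_n^p,p_n(\nu_n^p)\big).
$$

## 3. Approximate optimality for the finite-agent model

**Q:** *How much do $N$ agents lose by using a policy designed for infinitely many?*

The hypothesis is Assumption 3.1 of Magnino et al. (2025).

**Assumption 3.1.** The maps $\bar F_n$ and $\Psi$ are Lipschitz for the distance $\|\nu-\nu'\|+\|h-h'\|$, with constants $L_{\bar F}$ and $L_\Psi$. For a fixed $L_p>0$, the admissible class $\Pi$ consists of the policies for which every $p_n$ is $L_p$-Lipschitz.

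Set $K=L_{\bar F}(1+L_p)$ and $L=L_\Psi(1+L_p)$. At time $n$ the agents' states lie in a fixed set of $d_n$ points, where $d_0=|\mathcal X|$ and $d_n=|\mathcal S|$ for $n\ge1$. Define

$$
\lambda_n=L\sum_{j=0}^{T-n}K^j,\qquad C=\sum_{n=0}^T\lambda_n\sqrt{d_n-1}.\tag{2}
$$

> **Theorem 3.2 (Approximation of the $N$-agent problem).** Under Assumption 3.1, for every $N\ge1$ and $p\in\Pi$,
> $$|J^N(p)-J(p)|\le\frac{C}{2\sqrt N}.\tag{3}$$
> Consequently, if $p^*$ minimizes $J$ and $\hat p$ minimizes $J^N$ over $\Pi$, or over the same subclass of $\Pi$, then
> $$0\le J^N(p^*)-J^N(\hat p)\le\frac C{\sqrt N}.\tag{4}$$

The proof is in Appendix A.2. Let $U_n(\nu)$ be the mean-field cost of following $p$ from $\nu$ at time $n$. Let $m_n$ be the conditional mean of $\nu_n^N$ given the previous configuration, with $m_0=\nu_0$. The key step is the identity

$$
J^N(p)-J(p)=\sum_{n=0}^T\mathbb E\big[U_n(\nu_n^N)-U_n(m_n)\big].
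$$

Each term compares a Lipschitz function at an average of $N$ conditionally independent variables with its value at their mean, so it is $\mathcal O(1/\sqrt N)$.

The table shows which steps of the earlier methods disappear.

| Ingredient | Forward | Backward | Here |
|---|---|---|---|
| Lipschitz bounds for the deterministic model | yes | yes | yes |
| One-step sampling estimate | yes | yes | yes |
| Convergence to the mean-field trajectory | yes | no | no |
| $N$-agent value function and its Bellman equation | no | yes | no |
| Recursive inequality for the error | yes | yes | no |

Appendix A.1 gives a discontinuous optimal policy for which convergence to the mean-field trajectory is false, while our argument still applies.

Appendix A.3 checks that (4) implies the explicit bound of Magnino et al. (2025). For fixed Lipschitz constants, $C$ is $\mathcal O(\sqrt{|\mathcal S|}\,K^T)$, whereas their constant has order $T|\mathcal S|K^T$.

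## 4. Dynamic programming

This section is not needed for Theorem 3.2. It removes the restrictions on the competitor $\hat p$.

Let $\mathcal G_n$ be generated by the initial states, the noises $\epsilon_t^i$ with $t\le n$, and a random seed independent of all initial states and noises. A *strategy* $\boldsymbol\alpha$ is any family of $\mathcal G_n$-measurable decisions $\alpha_n^i$ with $\alpha_T^i=1$. It may use the whole history and treat the agents differently.

Define the mean-field value function by

$$
V_n(\nu)=\min_{h_n,\dots,h_{T-1}\in\mathcal H}\ \sum_{t=n}^T\Psi(\rho_t,h_t),\qquad \rho_n=\nu,\quad\rho_{t+1}=\bar F_t(\rho_t,h_t),\quad h_T=\mathbf 1.
$$

The minimum exists by continuity and compactness. Minimizing first over the decisions after time $n$ gives the dynamic programming principle of Magnino et al. (2025, Theorem 4.1):

$$
V_T(\nu)=\Psi(\nu,\mathbf 1),\qquad V_n(\nu)=\min_{h\in\mathcal H}\big\{\Psi(\nu,h)+V_{n+1}(\bar F_n(\nu,h))\big\}.\tag{5}
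$$

Let $C_0\le C$ be the constant in (2) computed with $L_p=0$.

> **Theorem 4.1 (Comparison with all strategies).** Under Assumption 3.1, let $p^*$ minimize $J$ over $\Pi$. Let $h^*$ be any policy, continuous or not, such that $h_n^*(\nu)$ attains the minimum in (5) for all $\nu$ and $n<T$. Then
> $$J^N(p^*)-\inf_{\boldsymbol\alpha}J^N(\boldsymbol\alpha)\le\frac C{\sqrt N},\qquad J^N(h^*)-\inf_{\boldsymbol\alpha}J^N(\boldsymbol\alpha)\le\frac{C_0}{\sqrt N}.$$

The proof is in Appendix B. Motte and Pham (2023) obtained conclusions of this type for discounted problems by the backward method.

## 5. Conclusion

The approximation theorem for MFOS follows from telescoping the mean-field cost along the finite system. The only probabilistic estimate needed is the variance of an average of independent vectors.

**Limitations and future works.** The original proof is already elementary. We keep its sampling estimate, in a sharper form, and its final use of optimality. The simplification is the removal of the intermediate steps listed in Section 3. Our constant still grows exponentially with $T$, and a bound uniform in time would need further information on the functions $U_n$.

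## Appendix A. Cooperative stopping with $N$ agents

### A.1 Do we need convergence of the measure? An example

Take $\mathcal X=\{0,1\}$, $T=1$, $\mu_0$ uniform, $F(n,x,\nu,\epsilon)=1-x$ and $\Phi(x,\mu)=1-\mu(x)$. An agent that continues changes site, and stopping in a crowd is cheap.

Suppose everyone is alive, with masses $z$ and $1-z$ at sites $0$ and $1$. Let masses $a$ and $b$ continue from these sites, and put $w=a-b\in[z-1,z]$. The total cost is

$$
(z-a)(1-z)+(1-z-b)z+a(z-w)+b(1-z+w)=2z(1-z)+(2z-1)w-w^2.
$$

This is concave in $w$ and equals $z(1-z)$ at both endpoints. It is therefore optimal for the larger group to stop and the smaller one to join it. In a tie, let the group at $0$ stop.

Under this rule, the mean-field population ends at $0$. For odd $N$, the finite population ends at $1$ with probability $1/2$, so its expected distance to the mean-field distribution is at least $1/2$. Yet the two costs are $\frac14$ and $\frac14-\frac1{4N}$, and Theorem 4.1 covers the rule.

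### A.2 Proof of Theorem 3.2

Fix $p\in\Pi$. The maps $G_n(\nu)=\bar F_n(\nu,p_n(\nu))$ and $c_n(\nu)=\Psi(\nu,p_n(\nu))$ are Lipschitz with constants $K$ and $L$. Hence the cost-to-go

$$
U_n=c_n+c_{n+1}\circ G_n+\dots+c_T\circ G_{T-1}\circ\dots\circ G_n
$$

is $\lambda_n$-Lipschitz.

*The sum.* Put $m_0=\nu_0$ and $m_{n+1}=G_n(\nu_n^N)$. By the definition of $U_n$, we have $J(p)=U_0(m_0)$, $c_T=U_T$, and $c_n(\nu_n^N)=U_n(\nu_n^N)-U_{n+1}(m_{n+1})$ for $n<T$. Adding these equalities gives

$$
\sum_{n=0}^Tc_n(\nu_n^N)-J(p)=\sum_{n=0}^T\big[U_n(\nu_n^N)-U_n(m_n)\big].\tag{6}
$$

Given the configuration at time $n$, an alive agent at $x$ stops with probability $p_n(\nu_n^N)(x)$. By (1), the conditional expected social cost at that time is $c_n(\nu_n^N)$. The left side of (6) thus has expectation $J^N(p)-J(p)$.

*The variance.* Let $\mathbb E'$ denote expectation given the configuration at time $n-1$, with no conditioning if $n=0$. Under this conditioning, $Y_n^1,\dots,Y_n^N$ are independent, since $Y_n^i$ depends only on $(\zeta_{n-1}^i,\epsilon_n^i)$, or on $X_0^i$ if $n=0$. Their laws $\pi_1,\dots,\pi_N$ average to $m_n$. This is clear for $n=0$, and for $n\ge1$ it is (1) after grouping the agents by their previous state. Variances add, so

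$$
\mathbb E'|\nu_n^N-m_n|_2^2=\frac1{N^2}\sum_{i=1}^N\big(1-|\pi_i|_2^2\big).
$$

On a set of $d_n$ points, Cauchy–Schwarz gives $|\pi_i|_2^2\ge1/d_n$ and $\|v\|\le\frac12\sqrt{d_n}\,|v|_2$. Therefore

$$
\mathbb E\|\nu_n^N-m_n\|\le\frac{\sqrt{d_n}}2\big(\mathbb E|\nu_n^N-m_n|_2^2\big)^{1/2}\le\frac{\sqrt{d_n-1}}{2\sqrt N}.\tag{7}
$$

*Conclusion.* Taking expectations in (6) and using (7),

$$
|J^N(p)-J(p)|\le\sum_{n=0}^T\lambda_n\,\mathbb E\|\nu_n^N-m_n\|\le\frac C{2\sqrt N}.
$$

This is (3). Then (4) follows from

$$
J^N(\hat p)\le J^N(p^*)\le J(p^*)+\frac C{2\sqrt N}\le J(\hat p)+\frac C{2\sqrt N}\le J^N(\hat p)+\frac C{\sqrt N}.\qquad\blacksquare
$$

### A.3 Comparison of the constants

Put $k=|\mathcal X|$, $u=\sqrt{k-1}$ and $v=\sqrt{2k-1}$. The bound at the end of the proof of Theorem A.3 in Magnino et al. (2025) is $B/\sqrt N$. In this notation, their constant and ours are

$$
B=TL\Big[k\sum_{j=0}^{T-1}K^j+vK^T\Big],\qquad C=L\sum_{j=0}^T\big(u+(T-j)v\big)K^j.
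$$

We have $u\le v\le k$ and $2u\le k$. Also $L_{\bar F}\ge1$, because $\bar F_0(\cdot,0)$ sends $\delta_{(x,0)}$ and $\delta_{(x,1)}$ to distributions with disjoint supports. Thus $K>1$, and every term on the right of

$$
B-C=L\Big[(Tk-2u)+(K^T-1)(Tv-u)+\sum_{j=1}^{T-1}\big(Tk-u-(T-j)v\big)K^j\Big]
$$

is nonnegative. This proves $C\le B$. Finally,

$$
C\le LvK^T\sum_{i\ge0}(i+1)K^{-i}=\frac{L\sqrt{|\mathcal S|-1}\;K^{T+2}}{(K-1)^2},
$$

which is the order stated in Section 3.

## Appendix B. Proof of Theorem 4.1

The function $V_n$ is a minimum of costs-to-go of policies that ignore $\nu$. It is therefore Lipschitz, with the constant $\lambda_n$ of (2) computed for $L_p=0$.

Fix a strategy $\boldsymbol\alpha$. Let $H_n(x)$ be the fraction of the alive agents at $x$ that stop at time $n$, with $H_n(x)=1$ if there are none. The realized social cost at time $n$ is exactly $\Psi(\nu_n^N,H_n)$, and $H_T=\mathbf 1$.

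Put $m_0=\nu_0$ and $m_{n+1}=\bar F_n(\nu_n^N,H_n)$. By (5), $\Psi(\nu_n^N,H_n)\ge V_n(\nu_n^N)-V_{n+1}(m_{n+1})$ for $n<T$, and $\Psi(\nu_T^N,H_T)=V_T(\nu_T^N)$. Summing gives

$$
J^N(\boldsymbol\alpha)-V_0(\nu_0)\ge\sum_{n=0}^T\mathbb E\big[V_n(\nu_n^N)-V_n(m_n)\big].
$$

Given $\mathcal G_n$, the state $Y_{n+1}^i$ depends only on $\epsilon_{n+1}^i$. These states are thus conditionally independent, and by (1) their conditional laws average to $m_{n+1}$. The computation of (7) applies and yields

$$
J^N(\boldsymbol\alpha)\ge V_0(\nu_0)-\frac{C_0}{2\sqrt N}.\tag{8}
$$

Policies that ignore $\nu$ belong to $\Pi$, so $J(p^*)\le V_0(\nu_0)$. Together with (3), (8) and $C_0\le C$, this proves the first claim.

For $h^*$, the cost-to-go $U_n$ equals $V_n$, since by (5) they have the same terminal value and satisfy the same recursion. Appendix A.2 used the regularity of the policy only to bound the Lipschitz constant of $U_n$. It therefore gives $J^N(h^*)\le V_0(\nu_0)+C_0/(2\sqrt N)$. With (8), this proves the second claim. $\blacksquare$
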